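# The Load Error of Weighted Dependent Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependent rounding scheme of Gandhi, Khuller, Parthasarathy and Srinivasan preserves marginals, is negatively correlated at each vertex, and changes every degree by less than one. We show that it has no analog with constant error for weighted degrees, that is, for the loads of unrelated machines. Consider marginal-preserving roundings that assign every job, where processing times are at most 1 and fractional loads are at most τ ≥ 2. We give:

- instances on which pairwise negative correlation forces some load to have standard deviation Ω(√log τ);
- a proof that, on the same instances, the expected maximum overload is Ω(log τ) for every *local* (pipage-type) scheme, and for every rounding with a stronger, conditional form of negative correlation;
- a local, negatively correlated scheme whose load errors have standard deviation O(√log τ), and are O(log τ) with probability one.

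Thus the optimal standard deviation is Θ(√log τ), and the optimal worst-case error of a local scheme is Θ(log τ).

## 1. Introduction

A randomized rounding scheme is often asked to hold some linear functions nearly fixed while keeping its random choices negatively correlated. Gandhi, Khuller, Parthasarathy and Srinivasan [5], building on [1, 12], achieve both when the functions are the degrees of a bipartite graph. In their application to unrelated machines, the functions are *weighted* degrees. There they round the star of each machine separately, so a job may end up unassigned. We ask whether their full theorem has a weighted version. We first describe what such a version would say.

Consider a bipartite graph of machines i and jobs j, with a processing time p_{i,j} ∈ [0,1] on each edge. A *fractional assignment* is a nonnegative vector x on the edges with Σ_i x_{i,j} = 1 for every job j. Let τ ≥ 2 be an upper bound on the loads Σ_j p_{i,j}x_{i,j}. A *rounding* of x is a random 0–1 vector X with the following two properties.

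**(P1): Marginals.** E[X_{i,j}] = x_{i,j} for every edge.

**(P2): Assignment.** Every job is always assigned to exactly one machine.

The *error* of machine i is Z_i = Σ_j p_{i,j}(X_{i,j} − x_{i,j}), and its *overload* is Z_i⁺ = max{Z_i, 0}. We want small errors together with the correlation property of [5].

**(P3): Negative correlation.** For every set S of edges at one machine and each b ∈ {0,1},

$$\Pr\Big[\bigwedge_{f\in S}(X_f=b)\Big]\le\prod_{f\in S}\Pr[X_f=b].$$

At the jobs, this inequality follows from (P2). We call the case |S| = 2 *pairwise* negative correlation. Logarithms are to base 2. Our results are as follows.

**(a) Constant error is impossible.** If all processing times equal 1, then [5] gives (P3) and |Z_i| < 1. For arbitrary processing times, the method of Shmoys and Tardos [11] gives |Z_i| < 1 without (P3); see Saha and Srinivasan [10, Theorem 2.2] and Kumar et al. [7]. The closest result to a combination of the two is due to Bansal [2]. He obtains constant overload together with Bernstein's inequality for all linear functions, up to a constant in the exponent.

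Concentration does not replace exact negative correlation, which matters, for instance, in minimizing weighted completion time [3]. We show that the exact property has an unbounded price. Pairwise negative correlation alone forces Var Z_i = Ω(log τ) for some machine, even if every job has only two machines (Theorem 2.3). The bound holds for all distributions, regardless of running time. A different limitation, on the *strength* of negative correlation in unweighted matchings, appears in [6].

**(b) Pipage-type schemes.** Call a rounding scheme *local* if it produces a finite martingale x = y⁰, y¹, …, y^N = X of fractional assignments in which each step raises at most one coordinate, and lowers at most one coordinate, at each machine. The steps may be chosen adaptively in any way. The bipartite scheme of [5] is local, and so is any variant that takes weighted steps along simple paths and cycles. We show that every local scheme has expected maximum overload Ω(log τ) on our instances (Theorem 2.5).

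**(c) The strengthened form of (P3).** For stars, [5, Section 2.2] states a stronger property, which we write in product form.

**(P3⁺).** For disjoint sets S₁, S₂ of edges at one machine and b ∈ {0,1}, the events A_t = ⋀_{f∈S_t}(X_f = b) satisfy Pr[A₁ ∧ A₂] ≤ Pr[A₁] Pr[A₂].

We show that (P3⁺) also forces expected maximum overload Ω(log τ), whether or not the scheme is local (Theorem 2.6).

**(d) A matching scheme.** Independent rounding satisfies (P3), but its variance can be of order τ. We give a local scheme satisfying (P3), with Var Z_i = O(log τ) and with |Z_i| = O(log τ) always (Theorem 3.4). Neither bound depends on the number of jobs or machines. Hence (a) and (b) are tight up to constant factors.

Two questions remain open. We have no matching upper bound under (P3⁺). Also, for roundings that satisfy (P3) but need not be local, we only place the optimal probability-one error between Ω(√log τ) and O(log τ).

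## 2. The Lower Bounds

We begin with two standard facts. The first is the argument behind (P3) in [5, 12].

**Lemma 2.1** *Every local scheme satisfies (P3).*

**Proof:** Fix a set S of edges at a machine. A step δ changes ∏_{f∈S} y_f by a term linear in δ, plus at most one quadratic term. The linear term has conditional mean zero. The quadratic term is a nonnegative multiple of a product δ_eδ_f ≤ 0. So the product is a supermartingale. The same holds for ∏_{f∈S}(1 − y_f). ∎

**Lemma 2.2** *Let Q_i = Σ_j p_{i,j}². Every rounding with (P3) satisfies (Var Z_i)³ ≤ 4Q_i² (E[Z_i⁺])².*

**Proof:** Under (P3), the Chernoff–Hoeffding bounds hold for nonnegative coefficients [9]. In particular, Pr[|Z_i| ≥ t] ≤ 2exp(−2t²/Q_i). Integrating against 4t³ gives E[Z_i⁴] ≤ Q_i². By Hölder's inequality, (E[Z_i²])³ ≤ (E|Z_i|)² E[Z_i⁴]. Finally, E|Z_i| = 2E[Z_i⁺], since E[Z_i] = 0. ∎

### 2.1. The instance

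Fix an integer d ≥ 10. Put M = 2^{40d}, and q_a = 8^{1−a} for 1 ≤ a ≤ d. The instance I_d has a *hub* machine 0 and *leaf* machines 1, …, M. For each leaf k there are d jobs (k,1), …, (k,d). Job (k,a) takes time 1 on leaf k and time q_a on the hub, and x splits it equally between these two machines.

All loads are at most τ = M, so d = (log τ)/40. By adding jobs that can run on only one leaf, we could make all fractional loads equal. The largest error would then be the increase in the makespan.

Let s_{k,a} = 1 if job (k,a) goes to its leaf, and s_{k,a} = −1 otherwise. Then E[s_{k,a}] = 0, and

$$2Z_k=\sum_a s_{k,a}\quad(k\ge1),\qquad -2Z_0=H(s):=\sum_{k,a}q_a s_{k,a}.$$

The idea is as follows. To have a small error, a leaf must make its jobs cancel one another. But these jobs have very different sizes on the hub. Their correlation there must be offset by jobs of other leaves, and the offset requires a positive correlation.

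Call a rounding *steady* if Var Z₀ ≤ 2^{−12d}M. For a steady rounding and any random variable N, the Cauchy–Schwarz inequality gives

$$E[N\,H(s)]\ \ge\ -2^{1-6d}\sqrt{M\operatorname{Var}N}.\tag{1}$$

Roundings that are not steady are easy to handle. Since Q₀ ≤ 2M, Lemma 2.2 shows that (P3) and E[Z₀⁺] ≤ d imply (Var Z₀)³ ≤ 16d²M² ≤ 2^{−36d}M³. Hence

$$\text{a rounding with (P3) is steady, or has } E[Z_0^+]>d.\tag{2}$$

### 2.2. Pairwise negative correlation

**Theorem 2.3** *If a rounding of I_d is pairwise negatively correlated at the hub, then Var Z_i ≥ d/8 for some machine i. If it satisfies (P3), then also E[Z_i⁺] ≥ √d/46 for some machine i.*

**Proof:** If the rounding is not steady, then Var Z₀ > 2^{28d}, and (2) gives the second claim. So assume it is steady.

Every job is adjacent to the hub, so any two distinct signs have a product with nonpositive mean. For a < b, define

$$c_{a,b}=-\frac1M\sum_k E[s_{k,a}s_{k,b}]\ \ge 0.$$

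Fix b, and let N = Σ_k s_{k,b}. Then Var N ≤ M, so (1) gives E[N H(s)] ≥ −2^{1−6d}M ≥ −Mq_b.

Now expand E[N H(s)]. Keep the diagonal terms and the terms q_a E[s_{k,b}s_{k,a}] with a < b. All other terms are nonpositive, so

$$-Mq_b\ \le\ E[N\,H(s)]\ \le\ Mq_b-M\sum_{a<b}q_a c_{a,b}.$$

Since q_a ≥ 8q_b for a < b, we get Σ_{a<b} c_{a,b} ≤ 1/4. Summing over b,

$$\frac1M\sum_{k\ge1}4\operatorname{Var}Z_k=d-2\sum_b\sum_{a<b}c_{a,b}\ \ge\ \frac d2 .$$

So some leaf k has variance at least d/8. Under (P3), Lemma 2.2 with Q_k = d gives E[Z_k⁺] ≥ (d/8)^{3/2}/(2d) ≥ √d/46. ∎

### 2.3. Local schemes

Extend the signs to fractional assignments y by s_{k,a} = 2y_{k,(k,a)} − 1 ∈ [−1,1]. A local scheme starts at s = 0. Because of the hub, each step δ of s has at most one positive and at most one negative entry.

As usual in pipage rounding [1], we seek a function that is nearly convex along all such steps. Define

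$$g(t)=t+\frac{1-t^2}{10},\qquad \Psi(s)=\sum_{k=1}^M\exp\Big(\sum_a g(s_{k,a})\Big).$$

A similar quadratic correction is used for upper tail bounds in [2].

**Lemma 2.4** *Suppose s and s+δ lie in [−1,1]^{Md}, and δ has at most one entry of each sign. Then*

$$\Psi(s+\delta)\ \ge\ \Psi(s)+\nabla\Psi(s)\cdot\delta-2^{8d}H(\delta)^2 .$$

**Proof:** On [−1,1] we have g ≤ 1, 0.8 ≤ g′ ≤ 1.2 and g″ = −0.2. At any point of the segment, the second derivative along δ of the k-th term of Ψ is a number in (0, e^d] times

$$B_k=\Big(\sum_a g'(s_{k,a})\delta_{k,a}\Big)^2-0.2\sum_a\delta_{k,a}^2 .$$

If δ changes at most one job of leaf k, then B_k ≥ 0. Otherwise δ changes exactly two jobs, (k,a) and (k,b) with a < b, in opposite directions. Put α = |δ_{k,a}| and β = |δ_{k,b}|.

If α ≤ β/4, then B_k ≥ (0.8β − 0.3β)² − 0.2·(17/16)β² ≥ 0.

If α > β/4, then B_k ≥ −3.4α². In this case the step moves the load of the hub:

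$$|H(\delta)|\ge q_a(\alpha-\beta/8)\ge q_a\alpha/2\ge 4\cdot 8^{-d}\alpha .$$

So the second derivative of Ψ is at least −(3.4/16)(64e)^d H(δ)² ≥ −2^{8d}H(δ)². Taylor's theorem completes the proof. ∎

**Theorem 2.5** *Every local scheme has E[max_i Z_i⁺] ≥ d/30 on I_d.*

**Proof:** By Lemma 2.1 and (2), we may assume that the rounding is steady. Initially Ψ = Me^{d/10}, and at the end Ψ = Σ_{k≥1} e^{2Z_k}. Summing Lemma 2.4 over the steps δ^t = s^{t+1} − s^t gives

$$\sum_{k\ge1}e^{2Z_k}\ \ge\ Me^{d/10}+U-V,$$

where U = Σ_t ∇Ψ(s^t)·δ^t and V = 2^{8d} Σ_t H(δ^t)².

Martingale increments are orthogonal. Hence Σ_t E‖δ^t‖² = Md, and

$$E[V]=2^{8d}\cdot4\operatorname{Var}Z_0\le 2^{2-4d}M .$$

Each partial derivative of Ψ lies in (0, 1.2e^d], and each step has at most two nonzero entries. Hence E[U²] ≤ 3e^{2d}Md.

By the inequalities of Markov and Chebyshev, each of the events V > M/8 and U < −M/8 has probability less than 1/8. If neither occurs, some leaf k has

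$$e^{2Z_k}\ge e^{d/10}-1/4\ge e^{(d-1)/10}.$$

Thus E[max_i Z_i⁺] ≥ (3/4)(d−1)/20 ≥ d/30. ∎

### 2.4. The strengthened form of (P3)

**Theorem 2.6** *Every rounding of I_d with (P3⁺) has E[max_i Z_i⁺] ≥ d/4.*

**Proof:** Since (P3⁺) implies (P3), we may again assume steadiness. Let A_{k,a} indicate that s_{k,b} = 1 for all b ≥ a, with A_{k,d+1} = 1. Put N_a = Σ_k A_{k,a} and π_a = E[N_a]/M.

Property (P3⁺) at the hub gives Var N_a ≤ M/4. It also gives E[A_{k,a+1}s_{k′,b}] ≤ 0 whenever k′ ≠ k or b < a. Dropping these terms and using Σ_{b>a} q_b ≤ q_a/7, we obtain from (1) that

$$-2^{-6d}M\ \le\ E[N_{a+1}H(s)]\ \le\ Mq_a\Big(\frac{\pi_{a+1}}7+2\pi_a-\pi_{a+1}\Big).$$

Therefore π_a ≥ (3/7)π_{a+1} − 8^{−d}/16. This is at least π_{a+1}/4 whenever π_{a+1} ≥ 4^{−d}. Starting from π_{d+1} = 1, we get π₁ ≥ 4^{−d}.

By Chebyshev's inequality, Pr[N₁ = 0] ≤ 16^d/(4M) ≤ 1/2. If N₁ > 0, then some leaf receives all its jobs and has error d/2. ∎

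## 3. A Matching Rounding Scheme

We first treat jobs that have two machines. View such jobs as the edges of a loopless multigraph on the machines. An edge e with ends u, v has *weights* w(u,e), w(v,e) ∈ [0,1], and nonnegative *shares* with z(u,e) + z(v,e) = 1. The load of v is Σ_e w(v,e)z(v,e). As in [5], an edge is *floating* if its shares lie in (0,1), and *rounded* otherwise.

A *direction* is a nonzero vector δ, supported on floating edges, such that δ(u,e) = −δ(v,e) for each edge and each vertex has at most one entry of each sign. To *step along* δ, take the largest α, β > 0 for which z + αδ and z − βδ have all entries in [0,1]. Move to the first with probability β/(α+β), and to the second otherwise. This is a local martingale step, and it rounds at least one edge. A *procedure* is an adaptively chosen sequence of such steps.

We track worst-case error and tails with one number. A part of a local scheme has *cost* c if, conditioned on any history before it, the change Y that it makes in any one load satisfies

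$$|Y|\le c\qquad\text{and}\qquad E[e^{\theta Y}]\le e^{5c\theta^2}\quad\text{for all real }\theta .$$

We use three rules:

- The costs of successive parts add.
- A part that always changes every load by at most b ≤ 10 has cost b. Indeed, E[Y] = 0, so Hoeffding's lemma gives E[e^{θY}] ≤ e^{θ²b²/2}.
- If a part has cost c and all weights are multiplied by h ≤ 1, then it has cost hc.

### 3.1. Edges with similar weight ratios

In the next two lemmas, m_v is the largest weight at v among the edges being rounded. The first lemma uses the weighted star step of [5, Section 5].

**Lemma 3.1** *Let each edge be owned by one of its ends. There is a procedure that rounds all edges and changes the load of each v by at most m_v plus the total weight at v of the edges that v does not own.*

**Proof:** While v owns two floating edges e, f of positive weight at v, step along the direction given by δ(v,e) = 1/w(v,e) and δ(v,f) = −1/w(v,f). This is a direction even if e and f are parallel, and it preserves the load of v. Then round the remaining edges of v one at a time. At most one of these has positive weight at v. ∎

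**Lemma 3.2** *Suppose the edges are directed, all weights are positive, and all ratios w(head,e)/w(tail,e) lie in an interval [ρ, 2ρ]. There is a procedure that rounds all edges and changes the load of each v by at most 9m_v.*

**Proof:** We admit the edges in increasing order of ratio. Let F be the set of admitted floating edges. We maintain auxiliary weights w′, initially equal to w, under which all edges of F have the same ratio r. A *charging* assigns each edge of F to one of its ends, with at most four edges per vertex.

Suppose there is no charging. By Hall's theorem, some vertex set R spans more than 4|R| edges of F. There is a partition (R₁, R₂) of R such that at least a quarter of these edges go from R₁ to R₂. These more than |R| edges contain a simple even cycle e₁, …, e_{2l}, possibly of length two. Each vertex of the cycle is the tail of both its cycle edges, or the head of both.

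Step along the direction given by δ(tail,e_t) = (−1)^t/w′(tail,e_t). Per unit of step length, edge e_t changes the auxiliary load of its tail by (−1)^t, and that of its head by −r(−1)^t. So all auxiliary loads are preserved. We repeat this until F has a charging.

Before admitting the next edge, of ratio r′ ≥ r, we adjust each edge of F at its charged end. We multiply the auxiliary weight there by r′/r if that end is the head, and by r/r′ if it is the tail. All edges of F then have ratio r′.

Just before such an adjustment, an auxiliary weight at v is at most m_v r/ρ at a head, and at most m_v at a tail. So it changes by an amount ε with |ε| ≤ m_v(r′ − r)/ρ. At most four weights at v are adjusted each time, and r increases by at most ρ in all. Hence Σ|ε| ≤ 4m_v over all adjustments at v.

Stop when all edges have been admitted and F has a charging. The steps preserve auxiliary loads, so the true load of v has changed by

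$$\sum_{\text{adjustments at }v}\varepsilon\cdot\big(z_{\text{then}}(v,e)-z_{\text{now}}(v,e)\big),$$

where e is the adjusted edge and z_then is its share at the time of the adjustment. This is at most 4m_v in absolute value.

Finally, apply Lemma 3.1 to F with the true weights, letting the uncharged end own each edge. This adds at most 5m_v. ∎

The sets R, R₁, R₂ can be found by a flow computation and the method of conditional expectations. We call an edge set as in Lemma 3.2 a *band*.

### 3.2. Arbitrary weights

Suppose the total weight at every vertex is at most W, where W ≥ 2. The edges may fall into far more than log W bands. We deal with very unequal edges by pairing them at their heavy ends and recursing on their light ends.

Edges with both weights zero are rounded one at a time. Direct each other edge toward an end of larger weight. For a ≥ 0, *class* a consists of the edges whose head weight lies in (h/2, h], where h = 2^{−a}. For this class, let D be the least power of two with D ≥ 2W/h. Then D ≥ 4, and each vertex is the head of fewer than D edges of the class.

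**Algorithm.** Process the classes one at a time, as follows.

1. Split the edges of tail weight at least hD^{−6} into 6 log D bands, and round each band by Lemma 3.2. Call the other edges of the class *skewed*.

2. Color the vertices with 2D colors so that the ends of each skewed edge differ. This can be done greedily, since every subgraph has average degree below 2D. For each color in turn, repeat the following until no vertex of that color is the head of two floating skewed edges with different tails.

   Every such vertex v selects two such edges e, f, with tails u ≠ u′. Restrict their shares to the maximal line segment through the current point on which the load of v is constant. Parametrize this segment by λ ∈ [0,1], so that

   $$z(u,e)=\text{const}+\alpha\lambda,\qquad z(u',f)=\text{const}+\beta(1-\lambda),\qquad \alpha,\beta\in(0,1].$$

   Form a *contracted edge* between u and u′, with shares λ and 1−λ, and weights αw(u,e) and βw(u′,f). Divide the weights of all contracted edges by hD^{−6}, and round these edges together by one recursive call with parameter D⁷ in place of W.

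3. Now the floating skewed edges with head v, if any, have a common tail t(v). Let μ_v be the largest of their tail weights. For all v together, round those of tail weight at most μ_v/D² by Lemma 3.1, with the heads as owners.

4. Properly color the graph of the pairs {v, t(v)} with three colors; this is possible since each v has only one t(v). For each color, take the remaining edges whose head has that color. No vertex is both a head and a tail of these edges. Multiply the weights at each head v by μ_v/h. All ratios then lie in [1/2, D²]. Split the edges into 2 log D + 1 bands, and round each band by Lemma 3.2.

**Lemma 3.3** *The algorithm is a procedure that rounds all edges at cost C log W, where C = 1400.*

**Proof:** We use induction on the number of edges, for all W at once. A recursive call has at most half as many edges as its parent.

Consider one repetition in Step 2. The ends of the contracted edges do not have the current color, so none of them is the head of a selected pair. Each such head belongs to one pair, and its two shares move in opposite directions. Therefore a step on the contracted edges is also a step on the original edges. It leaves the loads of the heads unchanged, and changes the loads of the tails exactly as the contracted weights prescribe.

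Rounding a contracted edge rounds at least one of its two original edges. So each color needs at most D repetitions, and there are at most 2D² recursive calls for the class.

After rescaling, the contracted weights are at most 1, and their total at a vertex is at most WD⁶/h ≤ D⁷. By induction, Step 2 has cost

$$2D^2\cdot hD^{-6}\cdot 7C\log D=\frac{14\,Ch\log D}{D^4}\le\frac{Ch}{8}.$$

In Step 3, the edges that a vertex u does not own have total weight at u at most

$$\sum_{v:\,t(v)=u}D\cdot\frac{\mu_v}{D^2}\le\frac WD\le \frac h2 ,$$

because these μ_v are weights of distinct edges at u. So Step 3 has cost 2h.

Each band in Steps 1 and 4 has cost 9h. In Step 4, note that rescaling the weights at a vertex scales its load change and its m_v by the same factor. There are at most 12 log D + 3 bands in all.

The cost of the class is thus at most 108h log D + 29h + Ch/8, which is at most 123h log D + Ch/8. Since log D ≤ log W + a + 2, the sum over all classes is at most

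$$123(2\log W+6)+C/4\ \le\ 1334\log W .\qquad∎$$

We skip empty classes, bands and calls. The direct recursive calls of any call have, in total, at most as many edges as that call, and the recursion has logarithmic depth. So the algorithm uses polynomially many operations. Here each arithmetic operation, comparison, integer logarithm and biased coin toss counts as one operation.

### 3.3. Jobs with many machines

We reduce to two machines per job by rounding one binary digit at a time. This device is classical in discrepancy theory [8], and Doerr [4] applied it to dependent rounding. Let n be the number of jobs, let K = ⌈log n⌉, and start with y = x.

**Algorithm.**

1. While some job has two coordinates that are not multiples of 2^{−K}, shift mass between them. Use a mean-zero step that stops when one of them first reaches such a multiple. Since the coordinates of a job sum to 1, all of them end as multiples of 2^{−K}.

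2. For k = K, …, 1, do the following. Each job j has an even number of coordinates that are odd multiples of 2^{−k}; pair them up. A pair (i,j), (i′,j) becomes an edge e between i and i′, with weights p_{i,j}, p_{i′,j} and both shares 1/2. Round all these edges by Lemma 3.3 with W = 2^{k+16}τ. Whenever z(i,e) changes, change y_{i,j} by 2^{1−k} times as much. Afterwards all coordinates are multiples of 2^{1−k}.

**Theorem 3.4** *Let all processing times lie in [0,1], and let all loads of x be at most τ, where τ ≥ 2. Put c = 1 + 2800(18 + log τ). The above algorithm is a local scheme that uses polynomially many operations and satisfies (P1), (P2) and (P3). For every machine i, we have |Z_i| ≤ c with probability one, Var Z_i ≤ 10c, and*

$$\Pr[|Z_i|\ge t]\le 2e^{-t^2/(20c)}\qquad\text{for all }t\ge0 .$$

**Proof:** Every step preserves the sum at each job. In iteration k, a paired coordinate starts in [2^{−k}, 1 − 2^{−k}] and moves by at most 2^{−k}, so y remains a fractional assignment. Each coordinate belongs to at most one pair. Hence the scheme is local, and Lemma 2.1 gives (P3).

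Step 1 changes each load by at most n2^{−K} ≤ 1, so it has cost 1.

We show by induction over the iterations that the cost so far is at most c. If this holds before iteration k, then every load is at most τ + c ≤ 2^{16}τ. Every paired coordinate is at least 2^{−k}, so the total weight at a machine is at most 2^{k+16}τ. Thus Lemma 3.3 applies, and iteration k has cost 2^{1−k}C(k + 16 + log τ). The induction continues because

$$1+\sum_{k\ge1}2^{1-k}C\,(k+16+\log\tau)=c .$$

So |Z_i| ≤ c, and E[e^{θZ_i}] ≤ e^{5cθ²} for all θ. Letting θ → 0 gives the variance bound. Markov's inequality with θ = ±t/(10c) gives the tail bound. ∎

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

[2] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019. arXiv:1811.01597.

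[3] N. Bansal, A. Srinivasan and O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. *STOC*, 2016. arXiv:1511.07826.

[4] B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. *STACS*, 2006.

[5] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding in bipartite graphs. *FOCS*, 2002.

[6] D. G. Harris. A note on rounding fractional matchings with constant-factor strong negative correlation. arXiv:2606.07820, 2026.

[7] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy and A. Srinivasan. A unified approach to scheduling on unrelated parallel machines. *J. ACM*, 2009.

[8] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 1986.

[9] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Computing*, 1997.

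[10] B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. *ICS*, 2010. Full version: arXiv:1001.1470.

[11] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

[12] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.
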